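\documentclass[11pt]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\Oc}{\mathcal O}

\begin{document}
\title{Dilute Minimizers of Weighted Steklov Eigenvalues:\\ Single Caps, Spherical Designs and Non-Uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{35P15, 49R05, 35J25, 05B30}
\keywords{Steklov eigenvalues, optimal densities, symmetry breaking, spherical designs}

\begin{abstract}
We minimize the $k$th Steklov eigenvalue of a smooth bounded domain in $\R^N$ over boundary densities of prescribed mass with $0<\alpha\le\rho\le\beta$. For fixed $k,\alpha,\beta$, as the amount $A$ of heavy material tends to zero, we prove a sharp two-term lower bound and show that minimizers concentrate at finitely many points. If $k$ is the $j$th index at which its unweighted eigenvalue occurs, there are between $j$ and $j(j+1)/2$ points, and both bounds are attained. On the ball, for small $A$ and $j=1$, the minimizers are exactly the single caps. At the last index of an eigenvalue of the ball, for $N\ge3$, the points are cubature nodes. At particular indices and dimensions they form half of the icosahedron, the $600$-cell, the $E_8$ root system or the minimal vectors of the Leech lattice. Finally, on every smooth bounded domain with connected boundary and for all $0<\alpha<\beta$, there is a mass at which the first eigenvalue has two minimizers that no symmetry relates.
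\end{abstract}
\maketitle

\section{Introduction}

Arranging two materials so as to lower a frequency of vibration is a classical design problem. Krein \cite{Kr} solved it for every eigenvalue of a string. For membranes the optimal arrangement can break the symmetry of the domain \cite{CG}; see \cite{He} for an overview. When the mass sits on the boundary, the frequencies are governed by the Steklov problem, surveyed in \cite{CGGS}.

Let $\Omega\subset\R^N$, $N\ge2$, be a bounded connected domain with $C^\infty$ boundary $\Gamma$. Denote by $0=\lambda_0(\rho)<\lambda_1(\rho)\le\cdots$ the eigenvalues of
\[
\Delta u=0\ \text{ in }\Omega,\qquad \partial_{\mathbf n}u=\lambda\rho u\ \text{ on }\Gamma .
\]
Fix $k\ge1$ and $0<\alpha<\beta$. We consider
\begin{equation}\label{eq:min}
\min_{\rho\in\mathcal M}\lambda_k(\rho),\qquad
\mathcal M=\Bigl\{\rho:\ \alpha\le\rho\le\beta,\ \int_\Gamma\rho\,dS=\alpha|\Gamma|+(\beta-\alpha)A\Bigr\},
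\end{equation}
where $0<A<|\Gamma|$. The \emph{heavy set} $D$ of $\rho$ is the support of the measure $(\rho-\alpha)\,dS$.

Kao and Mohammadi \cite{KM} introduced \eqref{eq:min} and proved that it has a bang--bang solution. For planar domains, a simple eigenvalue and sufficiently large $A$, their Corollary~4.3 bounds the number of components of $D$ below by the number of boundary zeros of the eigenfunction. Their computations on the disk give $k+1$ equally spaced arcs, and they attribute the non-uniqueness of minimizers to symmetry alone. They leave the geometry of the optimizers, and higher dimensions, for future work.

The closest later result concerns the disk with $\alpha=0$, where Kao, Osting, Tan and Viator \cite{KOTV} conjectured the same pattern. Sun \cite{Sun} proved that two equal antipodal arcs are then the only minimizer for $k=1$, up to rotation. He also treated the limit of little \emph{light} material: the predicted gaps appear for odd $k$, but only two gaps appear for even $k$. His mechanism, in which the singularity of the Neumann-to-Dirichlet kernel breaks a first-order tie, also drives our expansion. Small optimal sets for a principal eigenvalue are studied in \cite{MPV}. Spherical designs appear in Exner's optimization of a prescribed number of equal point interactions \cite{Ex}. In \eqref{eq:min} neither the number of pieces nor their sizes are prescribed.

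We show how far the picture in \cite{KM} extends. Results 1)--4) concern $A\to0$ with $\Omega,k,\alpha,\beta$ fixed, and we do not quantify how small $A$ must be.

1) We find the minimum in \eqref{eq:min} up to and including its second correction, for every $\Omega$, $N$ and $k$ (Theorem~\ref{thm:main}). The limits of minimizers solve a problem of optimal experimental design.

2) If $k$ is the $j$th index at which its unweighted eigenvalue occurs, each limit consists of $n$ points with $j\le n\le j(j+1)/2$. For $N\ge3$ each point carries an asymptotically round spot, and $D$ has at least $n$ components (Theorem~\ref{thm:round}). Both bounds on $n$ are attained by convex domains.

3) On the ball, for $j=1$, we solve \eqref{eq:min} exactly: $D$ is one cap (Theorem~\ref{thm:cap}). On the disk this covers every odd $k$. Thus the largeness assumption in \cite[Corollary~4.3]{KM} is necessary, and Sun's theorem on antipodal arcs fails for every $\alpha>0$.

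4) On the ball with $N\ge3$, at the last index of the eigenvalue $l$, the minimizers select half of a tight spherical $(2l+1)$-design whenever one exists (Theorem~\ref{thm:design}). On high-dimensional balls $D$ can have more than $k^{1.16}$ components (Theorem~\ref{thm:many}).

5) Whenever $\Gamma$ is connected, there is a value of $A$ at which $\lambda_1$ has two non-congruent minimizers (Theorem~\ref{thm:nonunique}).

Section~\ref{sec:pre} expands $\lambda_k(\rho)$ and gives an optimality condition. Section~\ref{sec:dilute} treats general domains, Section~\ref{sec:ball} the ball, and Section~\ref{sec:non} non-uniqueness. Section~\ref{sec:conc} lists what remains open. Two proofs are placed in appendices.

\section{Properties of the functional $\lambda_k(\rho)$ for small $A$}\label{sec:pre}

Put $d=N-1$ and $\kappa=(\beta-\alpha)/\alpha$, and write $\rho=\alpha(1+\kappa h)$. Then $\rho\in\mathcal M$ means $0\le h\le1$ and $\int h=A$, and we call such $h$ \emph{admissible}. Unmarked integrals are over $\Gamma$. Let $\Lambda$ be the Dirichlet-to-Neumann operator. The numbers $\nu_i(h)=\alpha\lambda_i(\rho)$ are the eigenvalues of
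\[
\Lambda u=\nu(1+\kappa h)u .
\]
We normalize eigenfunctions by $\int(1+\kappa h)u^2=1$ and identify them with their harmonic extensions.

Let $\sigma_i=\nu_i(0)$. Suppose that $\sigma=\sigma_k$ has multiplicity $m$, and define $j\in\{1,\dots,m\}$ by
\[
\sigma_{k-j}<\sigma_{k-j+1}=\dots=\sigma_{k-j+m}=\sigma .
\]
Let the components of $Y:\Gamma\to\R^m$ be an $L^2(\Gamma)$-orthonormal basis of this eigenspace. For a positive measure $\mu$ on $\Gamma$, set
\[
M(\mu)=\int YY^\top d\mu,\qquad b_i(\mu)=\text{the $i$th largest eigenvalue of }M(\mu).
\]
We also put $q=\sigma\kappa$ and
\[
K(r)=\begin{cases}\dfrac{2\,r^{2-N}}{(N-2)|\mathbb S^{N-1}|},&N\ge3,\\[2mm] \pi^{-1}\log_+(1/r),&N=2,\end{cases}
\qquad
\e(t)=\begin{cases}t^{1/d},&N\ge3,\\ t\log(1/t),&N=2.\end{cases}
\]
Let $c_*=1/\pi$ if $N=2$. If $N\ge3$, let $c_*=\iint_{B\times B}K(|x-y|)\,dx\,dy$, where $B\subset\R^d$ is a ball of volume one.

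We abbreviate $\e=\e(A)$. Note that $A=o(\e)$ and $A^{1/d}=O(\e)$, and that $t=o(A)$ implies $\e(t)=o(\e)$. For $0\le g\le1$ with small integral, the bathtub principle \cite[Theorem~1.14]{LL} gives
\begin{equation}\label{eq:V}
0\le V_g(x):=\int K(|x-y|)g(y)\,dS(y)\le C\,\e\Bigl(\int g\Bigr).
\end{equation}
The error terms in the next two lemmas are uniform on $\Gamma$ and over admissible $h$.

\begin{lem}\label{lem:reg}
Normalized eigenfunctions of any fixed index are bounded in $C^{1/2}(\Gamma)$, uniformly in $0\le h\le1$. They are smooth on open subsets of $\Gamma$ where $h=0$. Let $R$ be the inverse of $\Lambda-\sigma$ on the orthogonal complement of its kernel, extended by zero. For $f$ in a bounded subset of $C^{1/2}(\Gamma)$,
\[
R(hf)=fV_h+o(\e).
\]
\end{lem}

\begin{proof}
The operator $\Lambda$ is a classical elliptic pseudodifferential operator with principal symbol $|\xi|$ \cite[Chapter~7]{Ta}. Thus $(\Lambda+1)^{-1}$ maps $L^p$ to $W^{1,p}$ for $1<p<\infty$. Since $\nu_i\le\sigma_i$, finitely many Sobolev embeddings give the uniform bound. Local elliptic regularity gives the smoothness.

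The operator $R$ is classical with principal symbol $|\xi|^{-1}$. Its kernel is therefore smooth off the diagonal and equals $(1+o(1))K(|x-y|)$ as $|x-y|\to0$. For every $\eta>0$ it follows that
\[
|R(x,y)f(y)-K(|x-y|)f(x)|\le\eta K(|x-y|)+C_\eta .
\]
Integration against $h$ gives an error of at most $C\eta\e+C_\eta A$.
\end{proof}

The next lemma says that first-order perturbation theory gains one order of accuracy if $h\,dS$ is replaced by the measure
\[
\mu_h=(1+qV_h)\,h\,dS,\qquad\text{for which}\quad \mu_h(\Gamma)=A+qI(h),\quad I(h):=\int hV_h .
\]

\begin{lem}\label{lem:exp}
Let $1\le i\le m$, let $u$ be a normalized eigenfunction for $\nu=\nu_{k-j+i}(h)$, and set $a=\int uY$ and $\theta_i=(\sigma/\nu-1)/\kappa$. Then $1-o(\e)\le|a|^2\le1$, and
\begin{gather}
u=(1+qV_h)\,a\cdot Y+o(\e),\label{eq:u}\\
\theta_ia=M(\mu_h)a+o(A\e),\qquad \theta_i=b_i(\mu_h)+o(A\e).\label{eq:theta}
\end{gather}
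\end{lem}

\begin{proof}
By Lemma~\ref{lem:reg}, a normalized combination $v$ of the weighted eigenfunctions of indices $0,\dots,k-j+i$ satisfies $\int v^2\ge1-CA$. The min--max principle gives $0\le\sigma-\nu\le CA$. Now
\begin{equation}\label{eq:split}
(\Lambda-\sigma)u=(\nu-\sigma)u+\nu\kappa hu .
\end{equation}
Applying $R$ gives $u-a\cdot Y=qV_hu+o(\e)$. Together with \eqref{eq:V}, this proves \eqref{eq:u}. Testing \eqref{eq:split} with $Y$ gives $\theta_ia=\int huY$, and \eqref{eq:u} yields the first relation in \eqref{eq:theta}.

Take weighted-orthonormal eigenfunctions for all $m$ indices, with vectors $a_1,\dots,a_m$. The remainders $u-a\cdot Y$ are $O(\e)$ and orthogonal to $Y$. Hence $a_i\cdot a_s=\delta_{is}+O(A+\e^2)$, so the matrix with columns $a_i$ is within $o(\e)$ of an orthogonal matrix $Q$. Since $M(\mu_h)$ and $\theta_i$ are $O(A)$,
\[
Q^\top M(\mu_h)Q=\operatorname{diag}(\theta_1,\dots,\theta_m)+o(A\e).
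\]
Comparing ordered eigenvalues proves the second relation. Finally, $|a|^2\le\int u^2\le1$.
\end{proof}

The energy $I(h)$ detects only the atoms of the limiting distribution. Define
\[
\Theta(\mu)=\sum_{x\in\Gamma}\mu(\{x\})^{1+1/d}.
\]
The following lemma is proved in Appendix~A.

\begin{lem}\label{lem:energy}
The functional $\Theta$ is weakly upper semicontinuous on probability measures. If $A\to0$ along a sequence and $A^{-1}h\,dS\rightharpoonup\mu$, then
\[
\limsup\frac{I(h)}{A\e}\le c_*\Theta(\mu).
\]
\end{lem}

We also need an optimality condition, valid for all $A$. A version with equal weights $t_s$ is stated in \cite[Theorem~4.2]{KM}. We use only the following weaker form, which has a standard proof by separation.

\begin{lem}\label{lem:opt}
Let $h$ minimize $\nu_k$. Choose weighted-orthonormal eigenfunctions $u_0,\dots,u_k$, and let $E$ be the span of those with eigenvalue $\nu_k$. There are $\tau\ge0$ and a convex combination $w=\sum_st_sv_s^2$ of squares of normalized elements of $E$ such that
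\begin{equation}\label{eq:opt}
h=1\ \text{ a.e. on }\{w>\tau\},\qquad h=0\ \text{ a.e. on }\{w<\tau\}.
\end{equation}
\end{lem}

\begin{proof}
For admissible $g$, let $Q_g(v)=\int(g-h)v^2$. On the span of $u_0,\dots,u_k$, the form
\[
\nu_k\int(1+\kappa h)v^2-\int_\Omega|\nabla v|^2
\]
is nonnegative with kernel $E$. If $Q_g$ were positive definite on $E$, replacing $h$ by $h+t(g-h)$ would make this form positive definite for small $t>0$. That would lower the $k$th eigenvalue.

Hence the convex set of forms $Q_g|_E$ misses the open cone of positive definite forms. Separation gives a positive semidefinite $X$ of trace one with $\operatorname{tr}(XQ_g|_E)\le0$ for all $g$. Diagonalizing $X$ gives $w$ with $\int gw\le\int hw$ for all admissible $g$. The bathtub principle concludes the proof.
\end{proof}

\section{Minimization problem \eqref{eq:min} in the dilute limit}\label{sec:dilute}

The limit problem has two stages. Over probability measures on $\Gamma$, define
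\[
F=\max_\mu b_j(\mu),\quad \Oc=\{\mu:b_j(\mu)=F\},\qquad
\Theta_*=\max_{\Oc}\Theta,\quad \Oc_*=\{\mu\in\Oc:\Theta(\mu)=\Theta_*\}.
\]
Both maxima are attained, by compactness and Lemma~\ref{lem:energy}. The uniform measure shows that $F\ge1/|\Gamma|$. For $j=m$ the first stage is the $E$-optimal design problem of statistics, and the next argument adapts the usual support bound from that theory \cite{Pu}.

\begin{lem}\label{lem:finite}
Every $\mu\in\Oc_*$ consists of $n$ atoms, where $j\le n\le j(j+1)/2$.
\end{lem}

\begin{proof}
Choose a $j$-dimensional subspace of $\R^m$ on which $M(\mu)\ge F$, and let $Z(x)$ be the orthogonal projection of $Y(x)$ onto it. A positive measure $\mu'$ with $\int ZZ^\top d\mu'=\int ZZ^\top d\mu$ satisfies $F\le b_j(\mu')\le F\mu'(\Gamma)$. So its mass is at least one, and it lies in $\Oc$ if its mass equals one.

By Carath\'eodory's theorem, a nonzero diffuse part of $\mu$ could be replaced by finitely many atoms with the same mass and the same integral of $ZZ^\top$. This would increase $\Theta$, so $\mu$ is atomic.

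Suppose that $\sum t_iZ(x_i)Z(x_i)^\top=0$ is a nontrivial finite relation among the atoms. For small $s$, both measures $\mu\pm s\sum t_i\delta_{x_i}$ are positive and have mass at least one. Thus $\sum t_i=0$ and both lie in $\Oc$. By strict convexity one of them has larger $\Theta$, a contradiction. The matrices $Z(x_i)Z(x_i)^\top$ are therefore independent, and $n\le j(j+1)/2$. Finally, $n\ge\operatorname{rank}M(\mu)\ge j$.
\end{proof}

\begin{thm}\label{thm:main}
As $A\to0$,
\begin{equation}\label{eq:main}
\min_{\rho\in\mathcal M}\lambda_k(\rho)=\frac\sigma\alpha\Bigl[1-\kappa FA-\sigma\kappa^2c_*F\,\Theta_*\,A\e+o(A\e)\Bigr].
\end{equation}
For minimizers $h$, every weak limit of $A^{-1}h\,dS$ belongs to $\Oc_*$, and $I(h)/(A\e)\to c_*\Theta_*$.
\end{thm}

\begin{proof}
\emph{Step 1: A competitor.} Take $\mu=\sum p_i\delta_{x_i}\in\Oc_*$. Let $g$ be the indicator of the union of geodesic balls $B_i\subset\Gamma$ centered at $x_i$, with
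\[
|B_i|=Ap_i\bigl(1+qc_*\e\,(\Theta_*-p_i^{1/d})\bigr).
\]
These measures sum to $A$. Since $\int_{B_i}V_g=c_*p_i^{1+1/d}A\e+o(A\e)$, we have
\[
\mu_g(B_i)=Ap_i(1+qc_*\Theta_*\e)+o(A\e).
\]
The radius $r$ of $B_i$ is $O(\e)$. The mean of $YY^\top$ over $B_i$ differs from its central value by $O(r^2)$, and the weight $1+qV_g$ changes this mean by $O(\e r)$. Consequently $M(\mu_g)=A(1+qc_*\Theta_*\e)M(\mu)+o(A\e)$.

\smallskip
\emph{Step 2: The lower bound.} Let $h$ be minimizers along a sequence on which $A^{-1}h\,dS$ converges weakly, and now write $\mu$ for the limit. Step~1, \eqref{eq:theta} and the definition of $F$ give
\[
FA(1+qc_*\Theta_*\e)-o(A\e)\le b_j(\mu_h)\le F\bigl(A+qI(h)\bigr).
\]
Since $\mu_h/A\rightharpoonup\mu$, the first inequality shows that $\mu\in\Oc$. The two inequalities and Lemma~\ref{lem:energy} then give
\[
c_*\Theta_*\le\liminf\frac{I(h)}{A\e}\le\limsup\frac{I(h)}{A\e}\le c_*\Theta(\mu)\le c_*\Theta_* .
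\]
Thus $\mu\in\Oc_*$, and
\begin{equation}\label{eq:sat}
\theta_j=FA(1+qc_*\Theta_*\e)+o(A\e)=F\mu_h(\Gamma)+o(A\e).
\end{equation}
Every sequence has such a subsequence, so this holds as $A\to0$. Since $\nu_k=\sigma/(1+\kappa\theta_j)$ and $A^2=o(A\e)$, we obtain \eqref{eq:main}.
\end{proof}

Weak convergence would allow thin filaments between the points. We exclude them for $N\ge3$. We use the stability theorem of Frank and Lieb \cite[Theorem~4]{FL} in the following form. If $g:\R^d\to[0,1]$ has integral $p>0$ and $d\ge2$, then
\begin{equation}\label{eq:FL}
\iint K(|x-y|)g(x)g(y)\,dx\,dy\le p^{1+1/d}\Bigl(c_*-c\,p^{-2}\inf_B\|g-\chi_B\|_{L^1}^2\Bigr),
\end{equation}
where $c=c(d)>0$ and $B$ runs over balls of volume $p$. Write $B_\Gamma(z,r)=\{x\in\Gamma:|x-z|<r\}$.

\begin{thm}\label{thm:round}
Let $N\ge3$. Let $h$ be minimizers along a sequence $A\to0$ with $A^{-1}h\,dS\rightharpoonup\sum_{i=1}^np_i\delta_{x_i}$, where the $x_i$ are distinct and $p_i>0$. Let $r_i$ be the radius of a ball of volume $p_i$ in $\R^d$. There are points $z_i\to x_i$ such that, for every $\eta\in(0,1)$, eventually
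\[
B_\Gamma(z_i,(1-\eta)r_i\e)\subset D\cap B_\Gamma(z_i,3r_i\e)\subset B_\Gamma(z_i,(1+\eta)r_i\e),
\]
and $h=1$ a.e. on the first set. In particular, $D$ has at least $n$ components.
\end{thm}

\begin{proof}
\emph{Step 1: Convergence in measure.} Let $h_i$ be the restriction of $h$ to $B_\Gamma(x_i,\delta)$, where $\delta\to0$ so slowly that $\int h_i=(p_i+o(1))A$. By \eqref{eq:V}, $I(h)=\sum I(h_i)+o(A\e)$.

Project $h_i$ to the tangent plane at $x_i$ and dilate by $1/\e$. The projection distorts lengths and areas by factors $1+o(1)$. By Theorem~\ref{thm:main}, the energies of the $n$ resulting functions sum to $c_*\sum p_i^{1+1/d}+o(1)$. By \eqref{eq:FL}, each function converges in $L^1$, after translation, to the indicator of a ball of radius $r_i$.

Let $z_i\in\Gamma$ correspond to its center, and let $\zeta\in\R^d$ be the dilated coordinate centered at $z_i$. Using \eqref{eq:V} again, we obtain
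\[
h\to\chi_{\{|\zeta|<r_i\}}\ \text{ in }L^1_{\rm loc},\qquad
V_h/\e\to W_i:=K*\chi_{\{|\zeta|<r_i\}}\ \text{ locally uniformly}.
\]
The function $W_i$ is continuous, radial and strictly decreasing.

\smallskip
\emph{Step 2: The level sets.} By \eqref{eq:u}, the function in Lemma~\ref{lem:opt} satisfies
\[
w=(1+2qV_h)P+o(\e),\qquad P=\sum_st_s(a_s\cdot Y)^2 .
\]
Along a subsequence $P\to P_0$ in $C^1$, with $\int P_0=1$. Since $|\{w>\tau\}|\le A$, we have $\liminf\tau\ge\max P_0$. Since $w\ge\tau$ on $D$, each $x_i$ is a maximum point of $P_0$. Hence $P_0(x_i)>0$ and $\nabla P_0(x_i)=0$, so
\[
\bigl(w-P(z_i)\bigr)/\e\to2qP_0(x_i)W_i\quad\text{locally uniformly in }\zeta .
\]
By \eqref{eq:opt} and the $L^1_{\rm loc}$ convergence of $h$, the number $(\tau-P(z_i))/\e$ must tend to the value of this limit on $|\zeta|=r_i$. Strict monotonicity and \eqref{eq:opt} now give the inclusions. The conclusion does not depend on the subsequence.
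\end{proof}

When $j=1$, the whole heavy set shrinks to one point.

\begin{prop}\label{prop:one}
Let $N\ge2$ and $j=1$. Then $\operatorname{diam}D\to0$ as $A\to0$, uniformly over minimizers. For small $A$ the minimal eigenvalue is simple, and its eigenfunction has a constant nonzero sign on $D$.
\end{prop}

\begin{proof}
Since $b_1\le\operatorname{tr}M$, with equality for Dirac masses, $F=\max|Y|^2$. It suffices to consider a sequence with $A^{-1}h\,dS\rightharpoonup\delta_{x_0}$. The matrix $M(\delta_{x_0})$ has rank one, so \eqref{eq:theta} gives simplicity. Thus $w=u^2=(1+2qV_h)P+o(\e)$, where $P=(a\cdot Y)^2\le F$.

Outside a fixed neighborhood of $x_0$, \eqref{eq:V} gives $V_h=o(\e)$, and hence $u^2\le F+o(\e)$. We claim that $\tau\ge F+c\e$ for some $c>0$. The claim shows that $D$ shrinks to $x_0$. The sign assertion then follows from $u^2\ge F$ on $D$ and Lemma~\ref{lem:reg}.

Multiply the first relation in \eqref{eq:theta} by $a$ and use \eqref{eq:sat}. This gives $\int(F-P)h=o(A\e)$. Since $I(h)\sim c_*A\e$ and $V_h\le C\e$, the integral of $h$ over $\{V_h\ge c_*\e/2\}$ is at least $cA$. This set therefore contains a point $z$ with $F-P(z)=o(\e)$. The nonnegative functions $F-P$ are bounded in $C^2$, so $\nabla P(z)=o(1)$. Consequently $P\ge F-o(\e)$ on the geodesic ball $B$ with center $z$ and measure $2A$.

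Define $r$ by $AK(r)=c_*\e/4$. Thus $r$ is a constant multiple of $\e$ if $N\ge3$, and $r=A^{1/4}$ if $N=2$. The part of $h$ in $B_\Gamma(z,r)$ contributes at least $c_*\e/4$ to $V_h(z)$. By \eqref{eq:V}, its integral is at least $cA$. It follows that $V_h\ge cAK(Cr)\ge c'\e$ on $B$, and so $u^2\ge F+c''\e$ on $B$. Since $|B|>A$, we cannot have $h=1$ a.e. on $B$. Now \eqref{eq:opt} proves the claim.
\end{proof}

The ball with $k=j=N$ attains the lower bound in Lemma~\ref{lem:finite}; see Theorem~\ref{thm:design} and Remark~\ref{rem:disk}. The upper bound is attained by the following example, constructed in Appendix~B.

\begin{prop}\label{prop:sharp}
For every $N\ge2$ there is a smooth convex domain in $\R^N$ with $\sigma_1=\dots=\sigma_N$ such that, for $k=j=N$, every $\mu\in\Oc_*$ has exactly $k(k+1)/2$ atoms. If $N\ge3$ and $A$ is small, the heavy set of every minimizer has at least $k(k+1)/2$ components.
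\end{prop}

\section{Minimization problem \eqref{eq:min} on the ball}\label{sec:ball}

In this section $\Gamma=\mathbb S^{N-1}$. The eigenspace of $\sigma=l\ge1$ consists of the spherical harmonics of degree $l$. Its first and last indices are
\[
k_l^-=n_{l-1}+n_{l-2},\qquad k_l^+=n_l+n_{l-1}-1,\qquad\text{where }n_l=\binom{N+l-1}{l},\quad n_{-1}=0 .
\]
Let $Z_i(x\cdot y)$ be the kernel of the projection onto the harmonics of degree $i$.

We recall the rearrangement inequality on the sphere. Let $G$ be an operator with an integrable kernel that is a positive, strictly increasing function of $x\cdot y$. If $0\le f_1,f_2\le1$, and $C_1,C_2$ are concentric caps with $|C_i|=\int f_i$, then
\begin{equation}\label{eq:BT}
\langle Gf_1,f_2\rangle\le\langle G\chi_{C_1},\chi_{C_2}\rangle .
\end{equation}
If $f_1=f_2\ne0$, equality requires $f_1$ to be the indicator of a cap. This is the inequality of \cite{BT}, with the equality case from \cite{BS}, followed by the bathtub principle.

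\begin{thm}\label{thm:cap}
Let $N\ge2$, $l\ge1$ and $k=k_l^-$. For all sufficiently small $A$, the solutions of \eqref{eq:min} are exactly the densities $\alpha+(\beta-\alpha)\chi_C$, where $C$ is a spherical cap of measure $A$.
\end{thm}

\begin{proof}
Let $h$ be a minimizer and $\nu=\nu_k(h)$. By \eqref{eq:main}, $l-\frac12<\nu<l$ for small $A$.

\smallskip
\emph{Step 1: The resolvent at short distances.} The Poisson kernel is
\[
\mathcal P_r(t)=\sum_{i\ge0}r^iZ_i(t)=|\Gamma|^{-1}(1-r^2)(1-2rt+r^2)^{-N/2}.
\]
Hence $G=(\Lambda-\nu)^{-1}$ has kernel $g_\nu(x\cdot y)$, where
\[
g_\nu(t)=\sum_{i\le l}\frac{Z_i(t)}{i-\nu}+\int_0^1r^{-\nu-1}\Bigl(\mathcal P_r(t)-\sum_{i\le l}r^iZ_i(t)\Bigr)dr .
\]
The term $Z_l/(l-\nu)$ is positive and increasing near $t=1$. The term $\int_{1/2}^1r^{-\nu-1}\mathcal P_r(t)\,dr$ and its derivative tend to $+\infty$ as $t\to1$, uniformly in $\nu$. The rest is bounded in $C^1[-1,1]$, uniformly in $\nu$.

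Thus $g_\nu$ is positive and strictly increasing on an interval $[t_0,1)$ independent of $\nu$. By modifying the kernel on $[-1,t_0]$, we may apply \eqref{eq:BT} to functions supported in a common set of small diameter.

\smallskip
\emph{Step 2: Rearrangement.} By Proposition~\ref{prop:one}, $D$ is such a set, and we may take the eigenfunction $u$ positive on $D$. The function $f=hu$ satisfies $u=\nu\kappa Gf$, so $\nu\kappa\langle Gf,f\rangle=\int hu^2$.

Write $f=\int_0^\infty h_s\,ds$ with $h_s=h\chi_{\{u>s\}}$. Let $C_s$ be concentric caps of measure $\int h_s$, and put $f^\sharp=\int_0^\infty\chi_{C_s}\,ds$. Then $f^\sharp$ is supported in the cap $C=C_0$ of measure $A$, and $\int(f^\sharp)^2=\int hu^2$.

Suppose that $h$ is not the indicator of a cap. Apply \eqref{eq:BT} to $h_s,h_{s'}$. The inequality is strict when $s,s'<\min_Du$. Integration gives
\begin{equation}\label{eq:strict}
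\nu\kappa\langle Gf^\sharp,f^\sharp\rangle>\int(f^\sharp)^2 .
\end{equation}

\emph{Step 3: Counting negative directions.} Let $\phi=sGf^\sharp+\psi$, where $s\in\R$ and $\psi$ lies in the $k$-dimensional space of harmonics of degree less than $l$. On $C$ we have $-\nu\kappa\phi^2\le-2sf^\sharp\phi+s^2(f^\sharp)^2/(\nu\kappa)$. Therefore
\[
\langle(\Lambda-\nu)\phi,\phi\rangle-\nu\kappa\int_C\phi^2
\le\langle(\Lambda-\nu)\psi,\psi\rangle+s^2\Bigl(\frac1{\nu\kappa}\int(f^\sharp)^2-\langle Gf^\sharp,f^\sharp\rangle\Bigr).
\]
By \eqref{eq:strict}, the right side is negative unless $(s,\psi)=0$. The min--max principle gives $\nu_k(\chi_C)<\nu$, a contradiction. So every minimizer is a cap. A minimizer exists \cite[Theorem~4.1]{KM}, and rotation invariance makes all caps of measure $A$ optimal.
\end{proof}

\begin{rem}[The disk]\label{rem:disk}
For $N=2$, the indices $k_l^-=2l-1$ are all the odd integers. For small $A$ the minimal eigenvalue is simple, and by \eqref{eq:u} its eigenfunction has at least $k+1$ boundary zeros. Nevertheless $D$ is a single arc.

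For even $k$, the set $\Oc$ is defined by $\int e^{ik\varphi}d\mu=0$. No atom can then exceed $1/2$, so $\Oc_*$ consists of the pairs of equal atoms separated by an odd multiple of $\pi/k$. This mirrors the two gaps in \cite{Sun}. Thus, for every $k$, the $k+1$ equally spaced arcs fail to minimize when $A$ is small. The computations in \cite{KM} use $A=\pi$ and $A=2\pi/5$, and we make no claim about those values.
\end{rem}

We turn to the last index. A finite subset of the sphere is a \emph{$t$-design} if averaging over it gives the spherical mean of every polynomial of degree at most $t$. A $(2l+1)$-design has at least $2n_l$ points. If equality holds, the design is called \emph{tight}, and it is antipodal \cite{DGS}. A \emph{half} of an antipodal set contains exactly one point from each antipodal pair.

\begin{thm}\label{thm:design}
Let $N\ge3$ and $k=k_l^+$. Then $\Oc$ consists of the probability measures that give the spherical mean of every even polynomial of degree at most $2l$. As $A\to0$, with $n=n_l$,
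\begin{equation}\label{eq:design}
\min_{\rho\in\mathcal M}\lambda_k(\rho)\ge\frac l\alpha\Bigl[1-\frac{\kappa A}{|\Gamma|}\Bigl(1+l\kappa c_*\Bigl(\frac An\Bigr)^{1/d}+o(A^{1/d})\Bigr)\Bigr].
\end{equation}
Equality holds to this order if and only if a tight $(2l+1)$-design exists. In that case $\Oc_*$ consists of the uniform measures on halves of tight designs.

For $N=4$ and $l=5$, \eqref{eq:design} holds with equality for $n=60$, and $\Oc_*$ consists of the uniform measures on halves of regular $600$-cells.
\end{thm}

\begin{proof}
\emph{Step 1: Cubature.} Since $|Y|^2=m/|\Gamma|$, we have $F=1/|\Gamma|$, and $\mu\in\Oc$ exactly when $M(\mu)=\mathrm{Id}/|\Gamma|$. This means that $\mu$ gives the spherical mean of every product of two harmonics of degree $l$. The span of these products is rotation invariant and contains $Z_l(x\cdot y)^2$. For $N\ge3$, Dougall's formula expresses $Z_l^2$ as a combination of $Z_0,Z_2,\dots,Z_{2l}$ with strictly positive coefficients \cite[Section~6.8]{AAR}. The span is therefore the space of all even polynomials of degree at most $2l$.

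\smallskip
\emph{Step 2: Tight designs.} Let $Q(x,y)$ be the reproducing kernel of the homogeneous polynomials of degree $l$, for the normalized surface measure. Then $|Q(x,\pm x)|=n_l$, and $\int Q(x,y)^2d\mu(y)=n_l$ for $\mu\in\Oc$. This gives the classical bound
\[
\mu(\{x,-x\})\le1/n_l .
\]
Hence $\Theta(\mu)\le n_l^{-1/d}$. Equality holds exactly when $\mu$ is uniform on a set $X$ of $n_l$ points, no two of them antipodal. Then $X\cup(-X)$ is a tight design. Conversely, every half of a tight design gives equality. Now apply \eqref{eq:main}.

\smallskip
\emph{Step 3: The $600$-cell.} We use a linear programming bound of the kind introduced for this polytope by Andreev \cite{An}. Let $U_i$ be the Chebyshev polynomials of the second kind, and set
\[
g=U_7+2U_5+2U_3+U_1,\qquad f=\bigl(\tfrac{19}5-U_2\bigr)g^2 .
\]
Then $f\ge0$ on $[-1,1]$ and $f(\pm1)=720$. The rule $U_aU_b=U_{|a-b|}+U_{|a-b|+2}+\dots+U_{a+b}$ shows that the coefficients of $U_0,U_2,U_{10},U_{12},U_{14}$ in $g^2$ are $10,26,13,5,1$. Therefore
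\[
f\in12-\tfrac{11}5U_{14}-U_{16}+\operatorname{span}\{U_2,U_4,\dots,U_{10}\}.
\]
On $\mathbb S^3$ the integrals $\iint U_i(x\cdot y)\,d\mu\,d\mu$ are nonnegative. For $\mu\in\Oc$ they vanish when $i=2,4,\dots,10$. So the masses $p_i$ of $\mu\in\Oc_*$ satisfy
\[
720\sum p_i^2\le\iint f(x\cdot y)\,d\mu\,d\mu\le12 .
\]
Jensen's inequality gives $\Theta(\mu)\le(\sum p_i^2)^{1/3}\le60^{-1/3}$. Equality requires $60$ equal atoms, with no antipodal pair because $f(-1)>0$. Together with their antipodes they form an $11$-design of $120$ points. The $600$-cell is the only such design \cite{BD}, and its halves give equality.
\end{proof}

\begin{rem}[Explicit configurations]
Each design below is unique up to isometry; see \cite{BaS,BD} and \cite[Appendix~A]{CK}. By Theorem~\ref{thm:round}, all but $o(A)$ of the heavy material forms $n$ asymptotically equal round spots, one on each axis of the design.
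\[
\begin{array}{cccc|l}
N&l&k&n&\text{design}\\\hline
\ge3&1&N&N&\text{cross-polytope}\\
3&2&8&6&\text{icosahedron}\\
4&5&90&60&600\text{-cell}\\
7&2&34&28&28\text{ equiangular lines}\\
8&3&155&120&\text{roots of }E_8\\
23&2&298&276&276\text{ equiangular lines}\\
23&3&2575&2300&\text{tight $7$-design of $4600$ points}\\
24&5&115829&98280&\text{minimal vectors of the Leech lattice}
\end{array}
\]
\end{rem}

In these examples $n\le k$. This does not persist: even on balls, the number of components is not bounded by a fixed multiple of Courant's nodal bound $k+1$.

\begin{thm}\label{thm:many}
Let $N$ be sufficiently large, $l=N$ and $k=k_l^+$. For all sufficiently small $A$, the heavy set of every minimizer has more than $k^{1.16}$ components.
\end{thm}

\begin{proof}
By Theorems~\ref{thm:main} and~\ref{thm:round}, it suffices to bound the number of atoms of $\mu=\sum_{i=1}^np_i\delta_{x_i}\in\Oc_*$. We prove a form of Yudin's bound \cite{Yu}, using the eigenvalue argument of \cite{FT}. In this proof the surface measure is normalized.

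Fix $0<\varphi'<\varphi<\pi/2$ with $1/5<\sin\varphi'<\sin\varphi<4^{-1.16}$. This is possible because $\log_45>1.16$. Let $\phi_x\ge0$ be the normalized first Dirichlet eigenfunction of the cap with center $x$ and radius $\varphi$, extended by zero. Let $\ell$ be its eigenvalue. Testing with $(\sin s)^{-(N-2)/2}\psi(s)$, for a fixed nonzero $\psi\in C_c^\infty(\varphi',\varphi)$, gives
\[
\ell\le\tfrac14N^2\cot^2\varphi'+C,\qquad\text{where }\cot^2\varphi'<24 .
\]

The function $g=\sum p_i(\phi_{x_i}+\phi_{-x_i})$ is nonnegative and satisfies $-\Delta_\Gamma g\le\ell g$ weakly. By Theorem~\ref{thm:design} and the Funk--Hecke formula, it contains no harmonics of degrees $1,\dots,2l+1$. The next Laplace eigenvalue is $(2l+2)(2l+N)\ge6N^2$. Thus
\[
6N^2\Bigl(\int g^2-\Bigl(\int g\Bigr)^2\Bigr)\le\int|\nabla g|^2\le\ell\int g^2 .
\]
By Cauchy--Schwarz, $|\{g>0\}|\ge1-\ell/(6N^2)\ge c>0$ for large $N$. Each of the $2n$ caps has measure at most $\frac12(\sin\varphi)^{N-1}$, so $n\ge c(\sin\varphi)^{1-N}$. Since $k<2n_N=\binom{2N}N\le4^N$, the result follows.
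\end{proof}

\section{Non-uniqueness phenomena}\label{sec:non}

We return to a general smooth domain, take $k=1$, and let $A$ range over $(0,|\Gamma|)$.

\begin{thm}\label{thm:nonunique}
Suppose that $\Gamma$ is connected. For all $0<\alpha<\beta$ there is an $A\in(0,|\Gamma|)$ at which $\lambda_1$ has two minimizers with the following properties. For one, no first eigenfunction changes sign on the heavy set. For the other, every first eigenfunction does. In particular, no isometry of $\Omega$ maps one minimizer to the other.
\end{thm}

The reason is that a new spot cannot appear with arbitrarily small mass. Call $(h,u,\tau)$ an \emph{optimal triple} if $h$ is a minimizer, $u$ is a normalized first eigenfunction, and \eqref{eq:opt} holds with $w=u^2$. By Lemma~\ref{lem:opt}, every such pair $(h,u)$ belongs to an optimal triple. Call the triple \emph{two-sided} if $\int hu_+\cdot\int hu_->0$, and \emph{one-sided} otherwise.

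\begin{lem}\label{lem:nucl}
Let $\Gamma$ be connected. An optimal triple is two-sided if and only if $(\max_\Gamma u)^2\ge\tau$ and $(\min_\Gamma u)^2\ge\tau$.
\end{lem}

\begin{proof}
Necessity follows from \eqref{eq:opt}. Suppose that both inequalities hold and, after a change of sign, $hu_-=0$. Let $x_0$ minimize $u$ on $\Gamma$. Then $u(x_0)<0$, so $h=0$ near $x_0$ and $u$ is smooth there. By \eqref{eq:opt}, $u(x_0)=-\sqrt\tau$.

Put $\nu=\nu_1(h)$ and, for $v\in H^1(\Omega)$,
\[
L(g,v)=\int(1+\kappa g)v^2-\frac1\nu\int_\Omega|\nabla v|^2,\qquad J(g,v)=\int(1+\kappa g)v .
\]
Subtracting the weighted mean of $v$ and using minimality gives
\begin{equation}\label{eq:LJ}
L(g,v)\le\frac{J(g,v)^2}{|\Gamma|+\kappa A}\qquad\text{for all admissible }g .
\end{equation}
Moreover, $L(h,u)=J(h,u)=0$.

\smallskip
\emph{Step 1: The cost of removing mass.} Since $h$ is nonconstant and $\Gamma$ is connected, there is a smooth vector field $\xi$ on $\overline\Omega$, tangent to $\Gamma$, with $\int h\operatorname{div}_\Gamma\xi\ne0$. We can cut it off so that it vanishes near $x_0$. Parametrize its flow $\Phi_t$ so that $h_t=h\circ\Phi_t^{-1}$ has integral $A+t$, and let $u_t=u\circ\Phi_t^{-1}$. After a change of variables, $L$ and $J$ are smooth in $t$. So for some $\vartheta\in\R$,
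\[
L(h_t,u_t)=\kappa\vartheta t+O(t^2),\qquad J(h_t,u_t)=O(t).
\]

We claim that $\vartheta\le\tau$. Fix $\eta>0$. The function $g=h\chi_{\{u^2<\tau+\eta\}}$ is not zero. Otherwise $u^2$ would reach $\tau+\eta$, and by connectedness $\{\tau<u^2<\tau+\eta\}$ would be a nonempty open set. On that set $h=1$, a contradiction.

For small $t>0$, choose $s=O(t)$ so that $h'=(h-sg)\circ\Phi_t^{-1}$ is admissible. Then
\[
L(h',u_t)\ge\kappa(\vartheta-\tau-\eta)t-Ct^2,\qquad J(h',u_t)=O(t).
\]
By \eqref{eq:LJ}, $\vartheta\le\tau+\eta$. This proves the claim.

\smallskip
\emph{Step 2: The gain from a new spot.} Let $B=B_\Gamma(x_0,r)$ have small measure $t$. The function $h_{-t}+\chi_B$ is admissible. Define
\[
\phi(x)=\min\{1,(2-|x-x_0|/r)_+\}\quad(N\ge3),\qquad
\phi(x)=\min\Bigl\{1,\frac{\log_+(r_0/|x-x_0|)}{\log(r_0/r)}\Bigr\}\quad(N=2).
\]
Here $r_0$ is fixed and small, so that $h$ and $\xi$ vanish on the support of $\phi$. In both cases $\phi=1$ on $B$, and
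\[
\int_\Omega|\nabla\phi|^2+\int\phi\le Ct/\e(t).
\]

Let $v=u_{-t}-s\phi$ with $0<s<1$. The term linear in $s$ in $L(h_{-t},v)$ vanishes by the eigenvalue equation. Also $u=-\sqrt\tau+O(t^{2/d})$ on $B$. Using $\vartheta\le\tau$, we obtain
\[
L(h_{-t}+\chi_B,v)=L(h_{-t},v)+\kappa\int_B(u-s)^2
\ge2\kappa\sqrt\tau\,st-\frac{Cs^2t}{\e(t)}-C(t^2+t^{1+2/d}).
\]
Take $s=c\,\e(t)$ with $c$ small. For small $t$ the right side is at least $c't\e(t)$, while $J(h_{-t}+\chi_B,v)=O(t)$. Since $t=o(\e(t))$, this contradicts \eqref{eq:LJ}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonunique}]
\emph{Step 1: Both types are closed.} The minimum of $\nu_1$ is continuous in $A$, because a small change of $A$ can be made by a uniformly small change of $h$.

Consider optimal triples whose values of $A$ converge in $(0,|\Gamma|)$. By Lemma~\ref{lem:reg}, along a subsequence $h$ converges weak-$^*$, $u$ converges uniformly and weakly in $H^1$, and $\tau$ converges. The limit of $u$ is normalized and has weighted mean zero, and its energy is at most the minimal eigenvalue. Condition \eqref{eq:opt} also passes to the limit. So the limit is an optimal triple.

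A limit of one-sided triples is one-sided by definition. A limit of two-sided triples is two-sided by Lemma~\ref{lem:nucl}.

\smallskip
\emph{Step 2: The types coexist.} Let $\mathcal A_1$ and $\mathcal A_2$ be the sets of $A$ that admit a one-sided and a two-sided optimal triple, respectively. They are relatively closed and cover $(0,|\Gamma|)$. Proposition~\ref{prop:one} puts small $A$ in $\mathcal A_1$.

As $A\to|\Gamma|$, we have $h\to1$ in $L^1$, and a subsequence of eigenfunctions converges uniformly to a nonzero function of mean zero. Hence $\mathcal A_2$ is nonempty too. By connectedness, $\mathcal A_1\cap\mathcal A_2\ne\emptyset$.

\smallskip
\emph{Step 3: The type depends only on $h$.} This is clear if $\nu_1(h)$ is simple. Otherwise the normalized eigenfunctions form a connected sphere. By Step~1 the two types split it into disjoint closed sets, so only one type occurs.
\end{proof}

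\begin{rem}[The role of $\alpha>0$]
Theorem~\ref{thm:nonunique} is false for $\alpha=0$. On the disk the minimizer is then unique up to rotation at every mass \cite[Theorem~1.1]{Sun}.
\end{rem}

\section{Conclusion}\label{sec:conc}

When the heavy material is scarce, the number of spots is governed by the position of $k$ within its multiple eigenvalue. There is one spot at the first index, however large $k$ is, and there can be $j(j+1)/2$ spots at the $j$th index. As $A$ grows, the minimizers of $\lambda_1$ on a connected boundary must pass through a mass at which two different types coexist.

Several questions remain. For $j\ge2$ we have not excluded further components that together carry $o(A)$ of the heavy material. Our expansion does not decide which half of a design is selected. It also gives no explicit range of $A$ in Theorem~\ref{thm:cap}.

\section*{Appendix A: Proof of Lemma~\ref{lem:energy}}

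By dominated convergence,
\[
\Theta(\mu)=\inf_{\delta>0}\int\Bigl(\int(1-|x-y|/\delta)_+\,d\mu(y)\Bigr)^{1/d}d\mu(x).
\]
Each functional under the infimum is weakly continuous, so $\Theta$ is upper semicontinuous.

Fix $\eta>0$. Partition $\Gamma$ into finitely many Borel sets $Q_i$ of diameter less than $\delta$, with $\mu(\partial Q_i)=0$. For small $\delta$,
\[
\sum_i\mu(Q_i)^{1+1/d}\le\int\mu(B_\Gamma(x,\delta))^{1/d}d\mu(x)\le\Theta(\mu)+\eta .
\]
Projection of $Q_i$ onto the tangent plane at one of its points does not increase distances. For small $\delta$ it is injective and changes the area element by a factor at most $1+\eta$.

Among functions $\R^d\to[0,1]$ of integral $v$, the energy with kernel $K$ is largest for the indicator of a ball. This follows from Riesz's inequality \cite[Theorem~3.7]{LL} and the bathtub principle. The largest energy is $c_*v^{1+1/d}$ for $d\ge2$, and $\pi^{-1}v^2(\log(1/v)+3/2)$ for $d=1$ and $v<1$. Hence pairs of points in the same $Q_i$ contribute at most $(1+\eta)^2c_*(\Theta(\mu)+\eta)$ to $\limsup I(h)/(A\e)$.

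Let $T_r$ be the closed $2r$-neighborhood of $\bigcup\partial Q_i$. For small $r$, two points in different pieces and at distance less than $r$ both lie in $T_r$. By \eqref{eq:V}, pairs in different pieces contribute at most
\[
K(r)A^2+C\e\int_{T_r}h
\]
to $I(h)$. After division by $A\e$, the upper limit is at most $C\mu(T_r)$. Let $r\to0$ and then $\eta\to0$. \qed

\section*{Appendix B: Proof of Proposition~\ref{prop:sharp}}

Identify $\R^N$ with $\{x\in\R^{N+1}:\sum x_a=0\}$. The permutation group $G=S_{N+1}$ acts irreducibly on it. Let $\mathcal R=\{(e_a-e_b)/\sqrt2:a\ne b\}$. This set has $N(N+1)/2$ antipodal pairs. The corresponding matrices $rr^\top$ are linearly independent, as their off-diagonal entries show. On the unit sphere put
\[
f(\omega)=c-\prod_{r\in\mathcal R}(1-r\cdot\omega),
\]
with $c$ chosen to give mean zero. The maximum set of $f$ is $\mathcal R$. Since $f$ is $G$-invariant, its finite harmonic expansion $f=\sum f_i$ contains only degrees $i\ge3$.

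\smallskip
\emph{Step 1: A perturbed ball.} Let $g$ be a spherical harmonic of degree $i\ge3$, and let $\nabla g$ be its spherical gradient. The vector fields
\[
a=\nabla g+ig\omega,\qquad b=(i+N-2)g\omega-\nabla g
\]
have components that are spherical harmonics of degrees $i-1$ and $i+1$, respectively. Therefore
\[
W=\frac1{2i+N-2}\Bigl(\frac{i+N-1}{i-2}\,a-\frac{i-1}i\,b\Bigr)
\]
solves $(\Lambda-1)W=\nabla g+g\omega$ on the sphere. Moreover, $g+\omega\cdot W=\gamma_ig$, where
\[
\gamma_i=1+\frac1{2i+N-2}\Bigl(\frac{i(i+N-1)}{i-2}-\frac{(i-1)(i+N-2)}i\Bigr)>1 .
\]
Now take $g=\sum f_i/\gamma_i$. Define $W$ by linearity and extend it as a harmonic polynomial field. For small $t>0$, the domain $\Omega_t$ with boundary $\{(1+tg(\omega))\omega\}$ is convex and $G$-invariant. Its normal is $\omega-t\nabla g+O(t^2)$. The harmonic, $G$-equivariant field $X_t=x+tW$ thus satisfies
\[
\partial_{\mathbf n}X_t=X_t+O(t^2),\qquad|X_t|^2=1+2tf+O(t^2)\qquad\text{on }\partial\Omega_t,
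\]
with errors in every $C^s$ norm.

\smallskip
\emph{Step 2: Its first eigenspace.} Exactly $N$ eigenvalues of $\Omega_t$ tend to $1$ as $t\to0$, and the others stay away from $1$. By this gap and uniform elliptic estimates, $X_t$ differs from its spectral projection onto these $N$ modes by $O(t^2)$ in the supremum norm. The projection is equivariant. Its Gram and energy matrices are symmetric and commute with $G$, so they are scalar. Hence $\sigma_1=\dots=\sigma_N$, and we may take $Y=c_t(X_t+O(t^2))$ with $c_t\to c_0>0$.

\smallskip
\emph{Step 3: Counting atoms.} Averaging a Dirac mass at a maximum point of $|Y|$ over $G$ gives a scalar matrix $M$. Comparison of traces then shows that $F=\max|Y|^2/N$. It also shows that each $\mu\in\Oc$ is carried by the maximum points of $|Y|$ and satisfies $M(\mu)=F\,\mathrm{Id}$.

As $t\to0^+$, every weak limit of such measures is carried by $\mathcal R$ and has second moment $\mathrm{Id}/N$. The uniform measure on $\mathcal R$ has the same second moment. By linear independence, the limit gives each antipodal pair the mass $2/(N(N+1))$. So for small $t$ every $\mu\in\Oc$ has at least $N(N+1)/2$ support points. Lemma~\ref{lem:finite} and Theorems~\ref{thm:main} and~\ref{thm:round} complete the proof. \qed

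\end{document}
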